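# Multiscale Medians for Off-Policy Temporal Difference Learning: The Price of the Deadly Triad for Every Function Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy temporal difference learning with function approximation can diverge. The usual repairs restrict the approximator, assume that it is closed under Bellman backups, or change the values being learned. We determine how hard the problem is when an arbitrary function class merely contains the true action values. We propose TD-Median, a one-step algorithm for prediction and control. It runs on a single trajectory of any unknown, history-dependent behavior policy whose importance sampling ratios are at most $1/x$. Let $\mathcal R(\sigma)$ be the number of errors larger than $\sigma$ that online regression on the class must make, let $\gamma$ be the discount factor, and let $q=\ln x/\ln\gamma$. Up to logarithmic factors and a constant rescaling of $\epsilon$, TD-Median makes at most
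$$\sup_{\sigma\ge\epsilon}\,(\sigma/\epsilon)^q\,\mathcal R(\sigma)$$
errors larger than $\epsilon$ in expectation. We prove a matching lower bound for every class with a scaling property, which any class acquires by adding one input coordinate. Such a class is therefore learnable off-policy exactly when it is learnable online. For classes of complexity $\epsilon^{-p}$, the optimal exponent is $\max\{p+2,q\}$. So for sufficiently rich classes, off-policy control has the same rate as supervised regression.

## 1 IMPORTANCE OF THE FUNCTION CLASS

Bootstrapping, off-policy data and function approximation together form the deadly triad [Sutton and Barto, 2018]. Temporal difference (TD) learning can diverge under it even when the true values are representable [Baird, 1995]. With a nonlinear approximator it can diverge on-policy as well [Tsitsiklis and Van Roy, 1997].

Chen et al. [2023] approached the triad through the coefficient $x(s)=\min_a\mu(a|s)/\pi(a|s)$, where $\mu$ is the behavior policy and $\pi$ is the target policy. Their key observation is that $x\pi\le\mu$. Modified Retrace (MRetrace) uses it to obtain a positive definite (p.d.) key matrix by lowering the discount from $\gamma$ to $\gamma x$. This changes the values that are learned. Their proof also concerns fixed policies and linear features, and they leave nonlinear value functions open. We ask what the same inequality gives if the discount is kept, the target is the optimal policy, and the function class is arbitrary.

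Earlier work falls into three groups. The first modifies the update. Gradient TD [Sutton et al., 2009] and emphatic TD [Sutton et al., 2016] converge for linear prediction, and nonlinear gradient TD reaches stationary points of its objective [Maei et al., 2009]. The weakness of this group is that stability does not imply correctness. For example, linear Q-learning with a stabilizing behavior policy can have a wrong equilibrium although the optimal values lie in the span of the features [Mehta and Meyn, 2026].

The second group makes the approximation step harmless. Averagers do so by construction [Gordon, 1995, Shah and Xie, 2018, Wang, 2026]. Fitted methods allow general classes, but assume that the class is nearly closed under Bellman backups [Munos and Szepesvári, 2008, Farahmand et al., 2016, Chen and Jiang, 2019]. The weakness is that closure depends on the unknown dynamics and can be lost by enlarging the class.

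The third group assumes only realizability, that is, that the class contains the true values. The closest result to ours is the tournament algorithm BVFT of Xie and Jiang [2021]. For a finite class $\mathcal F$, it needs order $\epsilon^{-4}\ln|\mathcal F|$ independent samples from a distribution that dominates every transition law. Positive results for prediction use linear structure [Amortila et al., 2026] or occupancy ratios [van der Laan and Kallus, 2025a]. Lower bounds exhibit particular hard classes [Wang et al., 2021, Foster et al., 2022, Jia et al., 2024]. These results do not say how hard a given class is.

Table 1: Off-policy algorithms and their guarantees.

| Name | Class | Main requirements | Guarantee |
|---|---|---|---|
| Gradient and emphatic TD | linear | fixed ergodic behavior, known ratios | a projected fixed point |
| MRetrace | linear | fixed ergodic behavior, known ratios | fixed point for discount $\gamma x$ |
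| Fitted Q-iteration | any | closure under backups, coverage | near-optimal policy |
| BVFT | finite | realizability, i.i.d. dominating data | near-optimal policy |
| TD-Median | any | realizability, ratios at most $1/x$ | true values along the trajectory, at a near-optimal rate |

**Our contributions:** We characterize the difficulty of off-policy prediction and control class by class (Theorem 5.2). The formula in the abstract has a simple reading. An error of size $\sigma$ that lies $n$ steps ahead causes an error of size $\gamma^n\sigma$ now, and the behavior policy may reach it only once in $x^{-n}$ attempts. We show that the worst such $n$ accounts for the entire cost of the triad. The upper bound needs no closure, ergodicity, mixing or knowledge of $\mu$. It gives convergence with probability one for every compact class, including neural networks with bounded weights and inputs (Theorem 4.7).

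The exponent $q$ by itself is the familiar growth rate of per-decision importance sampling [Precup et al., 2000]. Paying $\epsilon^{-q}$ for each bit of an $\epsilon$-cover with $\epsilon^{-p}$ bits would suggest the exponent $p+q$. The true exponent is $\max\{p+2,q\}$, because distant errors need to be resolved only coarsely.

Several of our tools are borrowed. Predicting so that a mixture of bettors cannot gain is defensive forecasting [Vovk et al., 2005, Perdomo and Recht, 2025]. Alternating copies for delayed feedback are due to Weinberger and Ordentlich [2002]. The experts of Lemma 3.1 follow Ben-David et al. [2009] and Rakhlin et al. [2015]. TD errors have been tested against chosen functions by Zanette and Wainwright [2022] and van der Laan and Kallus [2025b], and analyzed along arbitrary sequences by Schapire and Warmuth [1996]. Our new step is a recursion between error scales (Lemma 4.5).

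Section 2 gives the setting and Section 3 the algorithm. Section 4 proves the upper bounds, and Section 5 proves that they are nearly optimal.

## 2 NOTATION AND BACKGROUND

Consider a Markov decision process (MDP) with a finite or countable state space $S$, a finite action space $A$, random rewards, and discount factor $\gamma\in(0,1)$. None of our bounds depends on $S$. The target $Q^\star$ is $Q^\pi$ in prediction and the optimal action value function in control. Accordingly, $V^\star(s)$ is $\sum_a\pi(a|s)Q^\star(s,a)$ or $\max_aQ^\star(s,a)$.

Each state-action pair has an input $\phi(s,a)$ in an arbitrary set $\mathcal Z$. The learner knows a class $\mathcal F$ of functions $\mathcal Z\to[0,1]$. At time $t=1,2,\dots$, it sees $s_t$ and the inputs $\phi(s_t,\cdot)$, and announces estimates $Q_t(a)\in[0,1]$ for all $a\in A$. Then $a_t$ is drawn from a behavior distribution $\mu_t$, and $(r_{t+1},s_{t+1})$ is drawn from the MDP.

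Let $\mathcal H_t$ be the history just before $a_t$ is drawn. The distribution $\mu_t$ may depend on $\mathcal H_t$ in any way. Write
$$z_t=\phi(s_t,a_t),\qquad e_t(a)=Q_t(a)-Q^\star(s_t,a),\qquad e_t=e_t(a_t).$$
Step $t$ is an *$\epsilon$-mistake* if $|e_t|>\epsilon$. Errors are thus measured at the states that are visited. We write $v_+=\max\{v,0\}$.

Let $x\in(0,1]$ be a lower bound on the MRetrace coefficient, as made precise in Assumption 4.1. Define
$$q=\frac{\ln x}{\ln\gamma},\qquad\text{so that } x=\gamma^q. \tag{1}$$
For fixed policies, let $d_\mu$ be the stationary distribution of $\mu$. Jensen's inequality and $x\mathbf P_\pi\le\mathbf P_\mu$ give $\|\mathbf P_\pi v\|_{d_\mu}^2\le\|v\|_{d_\mu}^2/x$. Hence the key matrix of linear off-policy TD is p.d. when $q<2$; compare Bertsekas and Yu [2009]. The reduced discount $\gamma x$ of MRetrace always gives $q<1$. We allow every $q$.

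### 2.1 2-STATE COUNTEREXAMPLE WITH REWARDS

Take the $\theta\to2\theta$ problem as used by Chen et al. [2023]. The features are $\Phi=(1,2)^\top$ and $\gamma=0.9$. The behavior policy moves to either state with equal probability, and the target policy always moves right. Then $x=1/2$ and $q\approx6.58$.

Give the two states rewards $-0.4$ and $0.1$. The true values are $\Phi\theta$ with $\theta=0.5$, and the expected reward term of the update is $-0.1$. Off-policy TD has key matrix $-0.2$ and is unstable. MRetrace has key matrix $1.15$ and fixed point $\theta\approx-0.087$. The second stage of TD-MRetrace solves $0.475\,\omega=-0.1+0.675\,\theta$, which gives $\omega\approx-0.334$. Both stable methods have the wrong sign on this realizable problem.

### 2.2 SIZE OF A FUNCTION CLASS

Let $N_\Delta$ be the least number of $[0,1]$-valued functions that approximate every member of $\mathcal F$ within $\Delta$ in the supremum norm. We also need a finer measure.

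**Definition 2.1.** *A $\sigma$-tree of depth $D$ for $\mathcal F$ assigns to each binary string of length less than $D$ an input and two intervals $I^0,I^1$. The gap between the intervals is at least $\sigma$, and neither interval is longer than the gap. For each $b\in\{0,1\}^D$ there must be $f_b\in\mathcal F$ whose value at the input of node $b_{<i}$ lies in that node's interval $I^{b_i}$, for all $i\le D$. Let $\dim_\sigma=\dim_\sigma(\mathcal F)$ be the supremum of the depths of $\sigma$-trees, with $\dim_\sigma(\emptyset)=-1$.*

This dimension is nonincreasing in $\sigma$. Without the limit on interval lengths, it is the sequential fat-shattering dimension $\mathrm{fat}_\sigma$ of Rakhlin et al. [2015]. A similar gapped variant appears in Jia et al. [2025]. Section 3.1 shows that the two dimensions are nearly equivalent. Define
$$\mathcal R(\sigma)=\frac{\dim_\sigma}{\sigma^2},\qquad \mathcal D(\epsilon)=\sup_{\epsilon\le\sigma\le1}\Big(\frac\sigma\epsilon\Big)^q\mathcal R(\sigma). \tag{2}$$
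Section 5.2 shows that $\mathcal R$ is the mistake complexity of noisy online regression, and that $\mathcal D$ is that of off-policy learning.

Call $\mathcal F$ *scalable* if, for all $z\in\mathcal Z$ and $c\in(0,1]$, there is an input $c\cdot z$ with $f(c\cdot z)=cf(z)$ for all $f\in\mathcal F$. Linear functions and bias-free ReLU networks on a star-shaped domain are scalable. Any class becomes scalable when a *gain coordinate* is appended, $f(c,z)=cf(z)$. This changes neither $N_\Delta$ nor $\dim_\sigma$. Only our lower bounds use scalability.

## 3 TD-MEDIAN ALGORITHM

The algorithm keeps experts at every resolution. An expert whose prediction is far from the current estimate bets that the TD error will point in its direction. The estimate is chosen to balance all bets.

### 3.1 EXPERTS AT EACH SCALE

A *scale* is a number $\Delta\in\{1/2,1/4,\dots\}$. An *expert* $g$ maps each finite input sequence $z_{1:t}$ to a prediction in $[0,1]$ for the last input. At scale $\Delta$ we use countably many experts, with positive weights $\nu_\Delta(g)$ of total at most one. This family has *cost* $L_T(\Delta)$ if, for every $f\in\mathcal F$ and every $z_{1:T}$, some member satisfies
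$$\max_{t\le T}|g(z_{1:t})-f(z_t)|\le\Delta,\qquad \ln\frac1{\Delta^2\nu_\Delta(g)}\le L_T(\Delta). \tag{3}$$
Note that $L_T(\Delta)\ge\ln4>1$. A scale with no such family is omitted and has infinite cost.

**Lemma 3.1.** *Each of the following costs, when finite, is achieved for all $T$ by one family:*
$$L_T(\Delta)=\ln N_\Delta+2\ln(1/\Delta), \tag{4}$$
$$L_T(\Delta)=2(\dim_\Delta+1)\ln(2T/\Delta). \tag{5}$$

*Proof.* For (4), put uniform weights on a cover.

For (5), cover $[0,1]$ by $1/\Delta$ consecutive closed bins of length $\Delta$. Given a nonempty $U\subseteq\mathcal F$ and an input $z$, call a bin $J$ *full* if $\{f\in U:f(z)\in J\}$ has the same $\dim_\Delta$ as $U$. Two nonadjacent bins cannot both be full, because placing $z$ above their two trees would give a deeper tree for $U$. Hence some $\hat y(U,z)\in[0,1]$ is within $\Delta$ of every point of every full bin. Put $\hat y(\emptyset,z)=0$.

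An expert is specified by a list $(t_1,J_1),\dots,(t_l,J_l)$ with increasing times. It starts with $U=\mathcal F$. At a listed time $t_j$, it predicts the midpoint of $J_j$ and replaces $U$ by $\{f\in U:f(z_{t_j})\in J_j\}$. At other times it predicts $\hat y(U,z_t)$. Give it weight
$$2^{-l-1}\prod_{j\le l}\frac{\Delta}{t_j(t_j+1)}.$$
The lists of length $l$ have total weight at most $2^{-l-1}$.

Given $f$ and $z_{1:T}$, build a list in time order. Whenever $|\hat y(U,z_t)-f(z_t)|>\Delta$, add $t$ and a bin containing $f(z_t)$. That bin is not full, so the dimension of $U$ drops, while $f$ stays in $U$. Thus $l\le\dim_\Delta$, and this expert is always within $\Delta$ of $f$. Its cost is at most $\ln(2/\Delta^2)+\dim_\Delta\ln(2T(T+1)/\Delta)$, which is at most (5). □

Clearly $\dim_\sigma\le\mathrm{fat}_\sigma$. Conversely, a tree of depth $T$ that is fat-shattered with gap $3\Delta$ requires a different expert for each of its $2^T$ leaves. The proof above uses at most $(1+T/\Delta)^{\dim_\Delta}$ experts up to time $T$. Therefore
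$$T\le\dim_\Delta\cdot\log_2(1+T/\Delta)\quad\text{for every integer }T\le\mathrm{fat}_{3\Delta}. \tag{6}$$

### 3.2 MULTISCALE MEDIAN

A *bettor* is a triple $i=(\Delta,\tau,g)$. Here $\Delta$ is a scale, $\tau\in\{\Delta,2\Delta,\dots,1\}$ is a tolerance, and $g$ is an expert at scale $\Delta$. Its initial weight is $\nu_i=\Delta^2\nu_\Delta(g)$, so $\sum_i\nu_i\le1$. Its stake function is
$$\psi_i(v)=\operatorname{sgn}(v)\min\{\Delta,(|v|-\tau)_+\}.$$
Let $g^i_t(a)=g(z_{1:t-1},\phi(s_t,a))$.

Start with $w^i_1=w^i_2=\nu_i$. The estimate $Q_t(a)$ is the smallest $y\in[0,1]$ such that
$$\sum_iw^i_t\,\psi_i\big(y-g^i_t(a)\big)=0. \tag{7}$$
If the $\psi_i$ were sign functions, this would define a weighted median. With $\psi^i_t=\psi_i(Q_t(a_t)-g^i_t(a_t))$, the update of TD-Median is
$$\delta_t=r_{t+1}+\gamma V_{t+1}-Q_t(a_t),\qquad w^i_{t+2}=w^i_t\Big(1-\tfrac18\psi^i_t\delta_t\Big). \tag{8}$$
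Odd and even steps use separate weights, because $Q_{t+1}$ is needed before $\delta_t$ is known.

#### 3.2.1 TD-Median for prediction

Use $V_t=\sum_a\pi(a|s_t)Q_t(a)$. Then $\delta_t$ is the Expected Sarsa error.

#### 3.2.2 TD-Median for control

Use $V_t=\max_aQ_t(a)$. Then $\delta_t$ is the Q-learning error.

In neither case does the algorithm use $\mu_t$, $x$, $T$ or a target accuracy.

### 3.3 THE CONSERVED QUANTITY

**Lemma 3.2.** *If $|r_t|\le1$ for all $t$, then (7) always has a smallest solution, and for every $i$ and $T$,*
$$\sum_{t\le T}\ln\Big(1-\tfrac18\psi^i_t\delta_t\Big)\le2\ln\frac1{\nu_i}. \tag{9}$$

*Proof.* Suppose the weights $w_t$ are positive with total at most one. The series in (7) converges uniformly, so it is continuous in $y$. It is nonpositive at $y=0$ and nonnegative at $y=1$. Hence it has a smallest zero.

Since $|\delta_t|\le2$ and $|\psi^i_t|\le1/2$, the weights $w_{t+2}$ are positive. By (7) with $a=a_t$, they have the same total as $w_t$. By induction, every weight is always at most one. Thus the product of the factors in (8) over odd $t\le T$ is at most $1/\nu_i$, and likewise for even $t$. □

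## 4 CONVERGENCE

We now bound the errors of TD-Median under three assumptions.

**Assumption 4.1.** *For all $t$ and $a$, we have $\mu_t(a)\ge x\,\pi(a|s_t)$ in prediction and $\mu_t(a)\ge x$ in control.*

In control, this includes any behavior that is greedy for the current estimates and explores uniformly with probability $|A|x$.

**Assumption 4.2.** *Rewards lie in $[-1,1]$, and $Q^\star$ takes values in $[0,1]$.*

Any bounded rewards satisfy this after an affine normalization.

**Assumption 4.3.** *Some $f\in\mathcal F$ satisfies $|f(\phi(s,a))-Q^\star(s,a)|\le\eta$ for all $s,a$.*

Realizability is the case $\eta=0$. The algorithm does not know $\eta$.

Let $u_t=V_t-V^\star(s_t)$. We track the expected total error in excess of a level $\sigma\ge0$,
$$G_T(\sigma)=\mathbb E\sum_{t\le T}(|e_t|-\sigma)_+.$$
This function is nonincreasing and vanishes for $\sigma\ge1$. For $\epsilon>\sigma$, the expected number of $\epsilon$-mistakes is at most $G_T(\sigma)/(\epsilon-\sigma)$.

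The first lemma applies the MRetrace inequality to the excess error.

**Lemma 4.4.** *Under Assumption 4.1, for every $\sigma\ge0$,*
$$(|u_t|-\sigma)_+\le\frac1x\,\mathbb E\big[(|e_t|-\sigma)_+\mid\mathcal H_t\big].$$
*In control, the same holds with $\max_a|e_t(a)|$ in place of $|u_t|$.*

*Proof.* The conditional expectation equals $\sum_a\mu_t(a)(|e_t(a)|-\sigma)_+$. In prediction, convexity bounds the left side by $\sum_a\pi(a|s_t)(|e_t(a)|-\sigma)_+$, and $\pi\le\mu_t/x$. In control, $|u_t|\le\max_a|e_t(a)|$, and the maximizing action has probability at least $x$. □

**Lemma 4.5.** *(Recursion between scales). Under Assumptions 4.1–4.3, for every scale $\Delta$ and every $\sigma\ge0$,*
$$G_T(\gamma\sigma+5\Delta+2\eta)\le\frac\gamma x\,G_T(\sigma)+\frac{25L_T(\Delta)}\Delta. \tag{10}$$

*Proof.* Let $\sigma'=\gamma\sigma+5\Delta+2\eta$. We may assume that $\sigma'<1$ and that the cost is finite.

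We first remove the noise. Let $\xi_t=r_{t+1}+\gamma V^\star(s_{t+1})-Q^\star(s_t,a_t)$. Then $|\xi_t|\le2$ and
$$\xi_t-\delta_t=e_t-\gamma u_{t+1}.$$
By the Bellman equation, $\mathbb E[\xi_t\mid\mathcal H_t,a_t]=0$. Each $\psi^i_t$ is determined by $(\mathcal H_t,a_t)$. Hence
$$Z=\sum_i\nu_i\prod_{t\le T}\Big(1+\tfrac18\psi^i_t\xi_t\Big)$$
satisfies $\mathbb EZ\le1$, and so $\mathbb E\ln Z\le0$. For every $i$,
$$\sum_{t\le T}\ln\Big(1+\tfrac18\psi^i_t\xi_t\Big)\le\ln\frac1{\nu_i}+\ln Z.$$
Add this to (9), and use $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$. For a bettor at scale $\Delta$, each of the two squares at time $t$ is at most $\Delta|\psi^i_t|/16$. Therefore
$$\sum_{t\le T}\Big[\psi^i_t(e_t-\gamma u_{t+1})-\Delta|\psi^i_t|\Big]\le24\ln\frac1{\nu_i}+8\ln Z. \tag{11}$$
This holds on every trajectory for all such bettors at once, so we may choose $i$ after seeing the trajectory.

Take $f$ from Assumption 4.3 and an expert $g$ satisfying (3) for the observed inputs. Let $\tau$ be the multiple of $\Delta$ with
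$$\gamma\sigma+2\Delta+\eta\le\tau<\gamma\sigma+3\Delta+\eta.$$
It is an allowed tolerance because $\sigma'<1$. Put $i=(\Delta,\tau,g)$. The argument of $\psi_i$ at time $t$ differs from $e_t$ by at most $\Delta+\eta$. This has two consequences:

(i) If $\psi^i_t\ne0$, then $e_t$ has the sign of $\psi^i_t$, and $|e_t|>\gamma\sigma+\Delta$.

(ii) If $|e_t|>\sigma'$, then the argument exceeds $\tau+\Delta$ in absolute value, so $|\psi^i_t|=\Delta$.

Using these and $|u_{t+1}|\le\sigma+(|u_{t+1}|-\sigma)_+$, we get
$$\begin{aligned}\psi^i_t(e_t-\gamma u_{t+1})-\Delta|\psi^i_t|&\ge|\psi^i_t|\,(|e_t|-\gamma\sigma-\Delta)-\gamma\Delta(|u_{t+1}|-\sigma)_+\\&\ge\Delta(|e_t|-\sigma')_+-\gamma\Delta(|u_{t+1}|-\sigma)_+.\end{aligned}$$
Substitute this in (11) and use $\ln(1/\nu_i)\le L_T(\Delta)$. The resulting inequality no longer involves $i$. Taking expectations gives
$$G_T(\sigma')\le\gamma\,\mathbb E\sum_{t=2}^{T+1}(|u_t|-\sigma)_++\frac{24L_T(\Delta)}\Delta.$$
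By Lemma 4.4, the terms with $t\le T$ have total expectation at most $G_T(\sigma)/x$. The term with $t=T+1$ is at most $1\le L_T(\Delta)/\Delta$. □

The factor $\gamma/x$ in (10) may exceed one, so there is no contraction at a fixed level. However, (10) bounds the errors above one level by the errors above a higher level, and there are none above level one.

For control, let $W_t$ be the expected discounted return, given $\mathcal H_t$, of acting greedily from time $t$ onward while the algorithm continues to update. Ties are broken in a fixed order.

**Theorem 4.6.** *(Finite-time error of TD-Median). Let Assumptions 4.1–4.3 hold. For any $m\ge1$ and any scales $\Delta_0,\dots,\Delta_{m-1}$, put*
$$\bar\sigma=\frac{2\eta}{1-\gamma}+\gamma^m+5\sum_{n<m}\gamma^n\Delta_n,\qquad\Gamma_T=25\sum_{n<m}\Big(\frac\gamma x\Big)^n\frac{L_T(\Delta_n)}{\Delta_n}.$$
*Then $G_T(\bar\sigma)\le\Gamma_T$. In control, moreover,*
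$$\mathbb E\sum_{t\le T}\Big(V^\star(s_t)-W_t-\big(2m+\tfrac1{1-\gamma}\big)\bar\sigma\Big)_+\le\frac{2m}x\,\Gamma_{T+m}. \tag{12}$$

*Proof.* Let $\sigma_m=1$ and $\sigma_n=\gamma\sigma_{n+1}+5\Delta_n+2\eta$. Then $\gamma^n\sigma_n\le\sigma_0\le\bar\sigma$. Since $G_T(\sigma_m)=0$, iterating (10) gives
$$(\gamma/x)^nG_T(\sigma_n)\le\Gamma_T\qquad(0\le n\le m). \tag{13}$$
The case $n=0$ proves the first claim.

For (12), let $\hat a_t$ be the greedy action and $\ell_t=V^\star(s_t)-Q^\star(s_t,\hat a_t)$. Then $0\le\ell_t\le\min\{1,2\max_a|e_t(a)|\}$. Let $\hat{\mathbb E}_t$ denote expectation under greedy play from time $t$. Telescoping the Bellman equation gives
$$V^\star(s_t)-W_t=\sum_{n\ge0}\gamma^n\,\hat{\mathbb E}_t\ell_{t+n}.$$
The behavior policy takes each greedy action with probability at least $x$. Hence $\hat{\mathbb E}_tX\le x^{-n}\mathbb E[X\mid\mathcal H_t]$ for every nonnegative function $X$ of the trajectory up to $s_{t+n}$. With Lemma 4.4,
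$$V^\star(s_t)-W_t\le\frac{\gamma^m}{1-\gamma}+\sum_{n<m}\Big(2\gamma^n\sigma_n+\frac2x\Big(\frac\gamma x\Big)^n\mathbb E\big[(|e_{t+n}|-\sigma_n)_+\mid\mathcal H_t\big]\Big).$$
The deterministic terms total at most $(2m+\frac1{1-\gamma})\bar\sigma$. Subtract this, take positive parts, sum over $t\le T$, and apply (13) with horizon $T+m$. □

**Theorem 4.7.** *(Convergence of TD-Median with nonlinear value functions). Let Assumptions 4.1–4.3 hold. Suppose $N_\Delta<\infty$ at every scale, and use the experts of (4). Then, with probability one,*
$$\limsup_{t\to\infty}|e_t|\le\frac{2\eta}{1-\gamma}.$$
*In control, the same holds for $\max_a|e_t(a)|$. In particular, the errors tend to zero under realizability.*

*Proof.* Here $\Gamma_T$ does not depend on $T$. By monotone convergence, $\sum_{t\ge1}(|e_t|-\bar\sigma)_+$ has finite expectation, so its terms tend to zero almost surely. By Lemma 4.4, this also holds for $\max_a|e_t(a)|$ in control. Now take all $\Delta_n=2^{-m}$ and let $m\to\infty$. □

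## 5 OPTIMALITY STUDIES

Two questions remain: (1) Can any algorithm make substantially fewer mistakes on a given class? (2) When is off-policy learning harder than regression?

Let $M_T(\epsilon)$ be the minimax expected number of $\epsilon$-mistakes in the first $T$ steps. The infimum is over all learners, which may be randomized and may be told $\mu_t$. The supremum is over all problems satisfying Assumptions 4.1–4.3 with $\eta=0$ and the given $\mathcal F$, $\gamma$ and $x$. The results below hold for prediction with $x\le1$ and for control with $x\le1/2$.

### 5.1 ABOUT HARDNESS IN COUNTEREXAMPLES

We place a regression problem behind a reset chain of the kind used by Koenig and Simmons [1993].

**Theorem 5.1.** *(Lower bound for every scalable class). Let $\mathcal F$ be scalable. If $n\ge0$ is an integer, $\sigma\le1$ and $\gamma^n\sigma>16\epsilon$, then*
$$M_T(\epsilon)\ge\tfrac1{10}\min\{T,\;x^{-n}\mathcal R(\sigma)\}.$$
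*The hard MDPs are finite, with two actions, deterministic transitions and a fixed behavior policy.*

*Proof.* Take a $\sigma$-tree of finite depth $D\ge1$, and draw $b\in\{0,1\}^D$ uniformly. Scale the input at node $b_{<i}$ by $\sigma/8$ divided by that node's gap. Call the result $\tilde z_i$, and let $v_i=f_b(\tilde z_i)\in[0,1/8]$. The input $\tilde z_i$ depends only on $b_{<i}$. Given $b_{<i}$, the value $v_i$ lies in one of two known intervals, according to $b_i$. These intervals have length at most $\sigma/8$ and gap exactly $\sigma/8$.

*The MDP.* There are $D$ stages, visited cyclically. Each stage has $k=\lceil\sigma^{-2}\rceil$ rounds. Suppose first that $n\ge1$. A round has positions $j=1,\dots,n$ and begins at position 1. In stage $i$, the state consists of $b_{<i}$, the round number and the position.

Action *left* returns to position 1 of the same round. Action *right* advances one position, and at position $n$ it starts the next round. All rewards are zero except when a round ends. That reward is $\pm1$ with mean $v_i-\gamma^nv_{i'}$, where $i'$ is the stage of the next round. The behavior policy chooses *right* independently with probability $x$. In prediction, the target policy always chooses *right*.

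Since $v_i\ge0$, substitution shows that
$$Q^\star(j,\textit{right})=\gamma^{n-j}v_i,\qquad Q^\star(j,\textit{left})=\gamma^nv_i$$
solves the Bellman equation, both for prediction and for control. Give these pairs the inputs $\gamma^{n-j}\cdot\tilde z_i$ and $\gamma^n\cdot\tilde z_i$. Then $Q^\star=f_b\circ\phi$, and all assumptions hold.

For $n=0$, use the MDP for $n=1$, but give both actions the effect and the input of *right*.

In all cases, each action value in stage $i$ is $v_i$ times a known factor of at least $\gamma^n$. Since $\gamma^n\sigma/8>2\epsilon$, any estimate that is not an $\epsilon$-mistake identifies $b_i$.

*The information in the rewards.* We consider only the first pass through the stages. Given $b$, draw the end-of-round rewards in advance, independently of each other and of the actions. Let $Y_i$ consist of the reward received on entering stage $i$, if any, and the rewards ending its first $k-1$ rounds. Let $O_i=(Y_1,b_1,\dots,Y_i,b_i)$.

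Given $b_{<i}$, the value $v_i$ lies in a known interval of length at most $3\sigma/8$, and $v_{i-1}$ lies in one of length at most $\sigma/8$. So the mean $\theta$ of each reward in $Y_i$ is within $\sigma/4$ of a number $\theta_0\in[-1/8,1/8]$ determined by $b_{<i}$. The relative entropy between the two corresponding $\pm1$ laws is at most their $\chi^2$ divergence,
$$\frac{(\theta-\theta_0)^2}{1-\theta_0^2}\le\frac{4\sigma^2}{63}.$$
Mutual information is at most the expected relative entropy to any reference law. Since $k\le2/\sigma^2$, we obtain $I(b;Y_i\mid O_{i-1})\le1/6$.

For every $D'\le D$, the variable $O_{D'}$ reveals $D'$ fair bits of $b$. By the chain rule,
$$D'\ln2\le I(b;O_{D'})\le\sum_{i\le D'}\Big[\tfrac16+H(b_i\mid O_{i-1},Y_i)\Big].$$
Let $\zeta_i=\mathbb P(b_i=1\mid O_{i-1},Y_i)$. By Pinsker's inequality, the conditional entropy is at most $\ln2-2\mathbb E(\zeta_i-\frac12)^2$. Hence $\sum_{i\le D'}\mathbb E(\zeta_i-\frac12)^2\le D'/12$.

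The least probability of error in guessing $b_i$ from $(O_{i-1},Y_i)$ is $\beta_i=\frac12-\mathbb E|\zeta_i-\frac12|$. By the Cauchy–Schwarz inequality,
$$\sum_{i\le D'}\beta_i\ge D'\Big(\frac12-\frac1{\sqrt{12}}\Big)\ge\frac{D'}5\qquad\text{for all }D'\le D. \tag{14}$$

*Counting mistakes.* Condition on the action sequence. It determines the stage at every time, and it is independent of $b$ and of the pre-drawn rewards. During stage $i$, everything the learner has seen is a function of the actions and $(O_{i-1},Y_i)$. So each step of that stage is a mistake with probability at least $\beta_i$.

Let $K_i$ be the number of steps of stage $i$ that occur by time $T$. The stage lengths are independent and identically distributed, so $\mathbb EK_i$ is nonincreasing in $i$. By (14) and summation by parts, the expected number of mistakes is at least
$$\sum_i\beta_i\,\mathbb EK_i\ge\frac15\sum_i\mathbb EK_i=\frac15\,\mathbb E\min\{T,\Lambda\},$$
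where $\Lambda$ is the length of the first pass.

A round ends at a given step with probability at most $x^n$. With $B=Dkx^{-n}$, Markov's inequality gives $\mathbb P(\Lambda\le t)\le t/B$. Thus
$$\mathbb E\min\{T,\Lambda\}\ge\sum_{t=0}^{T-1}(1-t/B)_+\ge\tfrac12\min\{T,B\}.$$
Some $b$ is at least as hard as the average. Finally, take $D=\dim_\sigma$, or let $D\to\infty$ if that dimension is infinite. □

For $n\ge1$ and $x<1$, these behavior chains are irreducible and aperiodic. Assuming ergodicity would therefore not remove the difficulty.

### 5.2 THE PRICE OF THE DEADLY TRIAD

We can now state the main result. Its condition $\dim_{1/2}\ge1$ is a normalization: it says that two members of $\mathcal F$ differ by at least $1/2$ somewhere.

**Theorem 5.2.** *(Minimax mistakes of off-policy prediction and control). Let $\mathcal F$ be scalable with $\dim_{1/2}\ge1$, and let $0<\epsilon\le1/17$. Put $\epsilon'=(1-\gamma)\epsilon/24$ and $m=\lceil\ln\epsilon'/\ln\gamma\rceil$. Then, for every $T$,*
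$$\frac1{10}\min\{T,\;x\,\mathcal D(17\epsilon)\}\;\le\;M_T(\epsilon)\;\le\;50\,(2m)^{\max\{q,1\}}\ln\Big(\frac{2T}{\epsilon'}\Big)\,\mathcal D(\epsilon').$$
*TD-Median with the experts of (5) satisfies the upper bound for all $\epsilon$, $x$ and $T$ simultaneously, whether or not $\mathcal F$ is scalable.*

*Proof.* For the lower bound, fix $\sigma\in[17\epsilon,1]$. Let $n$ be the largest integer with $\gamma^n\sigma\ge17\epsilon$. By (1),
$$x^{-n}=x\,\gamma^{-(n+1)q}\ge x\Big(\frac{\sigma}{17\epsilon}\Big)^q.$$
Apply Theorem 5.1 and take the supremum over $\sigma$.

For the upper bound, let $\epsilon_0$ be the scale in $(\epsilon',2\epsilon']$. If $q<1$, take $\Delta_n=\epsilon_0$ for all $n<m$. If $q\ge1$, let $\Delta_n$ be the smallest scale that is at least $\max\{\epsilon_0,\epsilon_0\gamma^{-n}/(2m)\}$. Such a scale exists, because $\gamma^{-n}<1/\epsilon'$ makes the maximum at most $1/2$ when $m\ge2$, and the maximum is $\epsilon_0$ when $m=1$.

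In both cases $\Delta_n\le\epsilon_0+\epsilon_0\gamma^{-n}/m$. The level in Theorem 4.6 therefore satisfies
$$\bar\sigma\le\epsilon_0+\frac{5\epsilon_0}{1-\gamma}+5\epsilon_0\le\frac{11\epsilon_0}{1-\gamma}\le\epsilon-\epsilon_0.$$
So the expected number of mistakes is at most $\Gamma_T/\epsilon_0$.

By (5) and the normalization, $L_T(\Delta_n)\le4\dim_{\Delta_n}\ln(2T/\epsilon')$. By (1) and (2),
$$\Big(\frac\gamma x\Big)^n\frac{\dim_{\Delta_n}}{\Delta_n}\le\epsilon_0\Big(\frac{\epsilon_0}{\gamma^n\Delta_n}\Big)^{q-1}\mathcal D(\epsilon_0)\le\epsilon_0\,(2m)^{\max\{q,1\}-1}\,\mathcal D(\epsilon').$$
Summing the $m$ terms of $\Gamma_T$ completes the proof. □

For fixed $\gamma$ and $x$, we have $m=O(\ln(1/\epsilon))$. The two sides thus agree up to logarithmic factors and a constant rescaling of $\epsilon$. We draw three conclusions.

(i) *$\mathcal R$ is the complexity of regression.* With $\gamma=0$, our problem is online regression with noisy labels. Theorem 4.6 with $m=1$ and Theorem 5.1 with $n=0$ hold in that case, with the same proofs. They place the minimax number of mistakes between $\frac1{10}\min\{T,\mathcal R(17\epsilon)\}$ and $O(\mathcal R(\epsilon/12)\ln(T/\epsilon))$.

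(ii) *The triad does not affect learnability.* By Theorems 4.6 and 5.1 and inequality (6), a scalable class has $M_T(\epsilon)=o(T)$ for every $\epsilon>0$ if and only if $\mathrm{fat}_\sigma<\infty$ for every $\sigma>0$. This is the criterion for online supervised learning [Rakhlin et al., 2015]. It involves neither $\gamma$ nor $x$.

(iii) *The p.d. threshold has a meaning for all classes.* If $\gamma^2\le x$, then $q\le2$, and the supremum in (2) is attained at $\sigma=\epsilon$. Thus $\mathcal D=\mathcal R$ for every class. If $\gamma^2>x$, a scalable class of just two functions already has $\mathcal D(\epsilon)$ of order $\epsilon^{-q}$, while $\mathcal R(\epsilon)$ is of order $\epsilon^{-2}$.

### 5.3 WHEN THE TRIAD IS FREE

For classes with polynomial metric entropy, the logarithmic factors disappear except at one critical exponent.

**Corollary 5.3.** *Let Assumptions 4.1–4.3 hold with $\eta=0$. Suppose $\ln N_\Delta\le B\Delta^{-p}$ at all scales, where $B\ge1$ and $p>0$. For $\epsilon\le1$, the expected number of $\epsilon$-mistakes of TD-Median with the experts of (4), over the whole infinite trajectory, is at most*
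$$C\,B\,\epsilon^{-\max\{p+2,\,q\}}\qquad\text{if }q\ne p+2.$$
*If $q=p+2$, there is an additional factor $\ln^{p+2}(2/\epsilon)$. The constant $C$ depends only on $\gamma$, $x$ and $p$. If $\mathcal F$ is scalable and $\dim_\sigma=\Omega(\sigma^{-p})$, then every learner makes $\Omega(\epsilon^{-\max\{p+2,q\}})$ expected mistakes in the worst case.*

*Proof.* Let $m$ be the least integer with $\gamma^m\le\epsilon/4$. Put
$$\kappa=\gamma^{1-q/(p+2)},\qquad\Sigma=\sum_{n<m}\kappa^n.$$
Let $\Delta_n$ be the largest scale not exceeding $\epsilon\gamma^{-n}\kappa^n/(20\Sigma)$. This number is below $1/5$, so $\Delta_n$ is at least half of it. Then $\bar\sigma\le\epsilon/2$.

By (4), $L_T(\Delta)\le(1+2/p)B\Delta^{-p}$. Since $\gamma^{p+2}/x=\kappa^{p+2}$,
$$\Gamma_T\le C'B\Big(\frac\Sigma\epsilon\Big)^{p+1}\sum_{n<m}\kappa^{n(p+2)}\kappa^{-n(p+1)}=C'B\,\frac{\Sigma^{p+2}}{\epsilon^{p+1}},$$
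where $C'$ depends only on $p$. The expected number of mistakes is at most $2\Gamma_T/\epsilon$ for every $T$.

If $q<p+2$, then $\Sigma$ is bounded. If $q=p+2$, then $\Sigma=m$. If $q>p+2$, then $\Sigma^{p+2}=O(\kappa^{m(p+2)})=O(\epsilon^{p+2-q})$. This proves the upper bounds.

For the lower bound, apply Theorem 5.1 twice. Taking $n=0$ and $\sigma=17\epsilon$ gives order $\epsilon^{-p-2}$. Taking a fixed $\sigma$ with $\dim_\sigma\ge1$ and the largest admissible $n$ gives order $\epsilon^{-q}$. □

Table 2 lists three examples, each with a gain coordinate appended.

Table 2: Minimax numbers of $\epsilon$-mistakes, up to logarithmic factors.

| Class | Regression | Off-policy prediction or control | Same exponent iff |
|---|---|---|---|
| Finite, worst case | $\epsilon^{-2}\ln\lvert\mathcal F\rvert$ | $\epsilon^{-\max\{2,q\}}\ln\lvert\mathcal F\rvert$ | $\gamma^2\le x$ |
| Linear, bounded norm, infinite dimension | $\epsilon^{-4}$ | $\epsilon^{-\max\{4,q\}}$ | $\gamma^4\le x$ |
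| Hölder smoothness $\alpha$ on $[0,1]^d$ | $\epsilon^{-2-d/\alpha}$ | $\epsilon^{-\max\{2+d/\alpha,\,q\}}$ | $\gamma^{2+d/\alpha}\le x$ |

#### 5.3.1 Finite classes

Here $\dim_\sigma\le\log_2|\mathcal F|$, with equality for the class of all binary functions on a finite set. When $q>2$, Corollary 5.3 with any fixed $p\in(0,q-2)$ shows that the worst-case order is exactly $\epsilon^{-q}\ln|\mathcal F|$.

#### 5.3.2 Linear classes of bounded norm

Let $f_\theta(z)=(1+\langle\theta,z\rangle)/2$, with $\theta$ and $z$ in the unit ball of an infinite-dimensional Hilbert space. Orthonormal inputs give $\dim_\sigma\ge\lfloor\sigma^{-2}\rfloor$. Conversely, follow a uniformly random path in a $\sigma$-tree of depth $D$. Let $\varsigma_i=\pm1$ indicate the upper or lower interval at its $i$-th input $z_i$. Then $D\sigma\le\mathbb E\|\sum_i\varsigma_iz_i\|\le\sqrt D$. Hence $\dim_\sigma=\lfloor\sigma^{-2}\rfloor$, and Theorem 5.2 applies.

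#### 5.3.3 Smooth classes

A Hölder ball has $\ln N_\Delta=O(\Delta^{-d/\alpha})$ [Kolmogorov and Tikhomirov, 1959], and disjoint bumps give $\dim_\sigma=\Omega(\sigma^{-d/\alpha})$. Corollary 5.3 applies with $p=d/\alpha$.

For example, take $\gamma=0.9$, two uniformly random actions, $d=10$ and $\alpha=2$. Then $q\approx6.58<7=p+2$. The optimal action values are learned at the regression rate, up to a constant factor, with no smoothness assumption on rewards or transitions.

For fixed $d$ and $\alpha$, the algorithm can also be run efficiently. At scale $\Delta$, use clipped piecewise polynomials with rounded coefficients on $O(\Delta^{-d/\alpha})$ cells, with uniform weights. This adds one logarithmic factor to the cost. For each $(\Delta,\tau)$, the weights remain a product over cells, because each update involves only the visited cell. Keeping only the scales needed for accuracy $\epsilon$, equation (7) is piecewise linear with $\mathrm{poly}(1/\epsilon)$ pieces. It can be formed and solved in $\mathrm{poly}(1/\epsilon)$ arithmetic operations.

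## 6 CONCLUSIONS AND FUTURE WORK

The inequality $x\pi\le\mu$ behind MRetrace is enough to learn the true action values, at the original discount, with any realizable class that is learnable online. For every scalable class, the cost is the largest value of $(\sigma/\epsilon)^q\mathcal R(\sigma)$, up to logarithmic factors and a rescaling of $\epsilon$. The deadly triad worsens the exponent for small classes and leaves it unchanged for rich ones.

These results are statistical, and we report no experiments. TD-Median keeps a weight for every bettor, so it is not computationally efficient for general classes. Open directions are: (i) efficient versions for further classes; (ii) the sharp dependence on $1-\gamma$ and the sharp logarithmic factors in Theorem 5.2; and (iii) a class-by-class characterization when the learner also chooses the behavior policy, a case that our lower bound does not cover.
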